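\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,framed,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Top}{top}
\allowdisplaybreaks

\begin{document}
\title{Online Caching with Optimal Switching Regret\\ at Every Confidence Level and on Every Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cache stores $C$ out of $N$ files, earns one unit per hit, and pays $D$ units per fetch. Mukhopadhyay and Sinha showed that \textsc{Follow the Perturbed Leader} has expected regret $\tilde O(\sqrt{C(1+D)T})$ over $T$ adversarial requests. We strengthen this guarantee in two ways, each with a matching lower bound for $N\ge2C$. Our main result is an anytime policy whose \emph{realized} regret is $O(\sqrt{(1+D)T(C+\ln(1/\delta))})$ with probability $1-\delta$, for every $T$ and $\delta$. Thus confidence $1-e^{-C}$ costs only a constant factor. The policy follows a perturbed leader and occasionally gives a random bonus to the file it has just fetched. Our second result answers the question of strongly adaptive regret raised by the same authors. Among policies with order-optimal static regret, the best expected regret on intervals of length $n$ has leading term $\sqrt{(1+2CD)\,n\ln(T/n)}$, including the constant. A second anytime policy attains it for all $n$ at once.
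\end{abstract}

\section{Introduction}
Caching policies that make no statistical assumption on the requests can be compared through their \emph{regret}, the reward lost relative to the best fixed cache. Regret of order $\sqrt{CT}$ was obtained with gradient methods in \cite{paschos,salem}. Bhattacharjee et al.\ \cite{bbs} gave a lower bound of this order and analyzed Follow the Perturbed Leader (\textsf{FTPL}) \cite{kv}. Mukhopadhyay and Sinha \cite{ms} added a cost $D$ per fetch and bounded the expected regret of \textsf{FTPL} by $O(\sqrt{C(1+D)T}\,(\ln (N/C))^{1/4})$. Their anytime bound has a further term that grows at least linearly in $N$. In expectation, the dependence on $N$ can be removed by combining gradient descent with the rounding of Blum, Burch and Kalai \cite{bbk}, and we claim no novelty for that.

An expected bound over the whole horizon leaves two questions open. The first concerns a single run, since \textsf{FTPL} can have linear regret with probability of order $T^{-1/2}$. The closest earlier work is that of Altschuler and Talwar \cite{at}, who identified such heavy tails and removed them by restarting the learner after a quota of switches. Their method needs $\delta$ in advance and multiplies the expected bound by $\sqrt{\ln(1/\delta)}$. For caching, this puts the product $C\ln(1/\delta)$ under the square root.

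The second question, posed in \cite{ms}, concerns regret on every interval \cite{dgs,jun}. Building on \cite{kp}, Daniely and Mansour \cite{dm} obtained $O(C\sqrt{n\ln(NT)})$ on intervals of length $n$ for paging with unit costs. Interval bounds for convex problems with movement costs appear in \cite{zjyy,jeqz}. These results are tight at best up to constant or logarithmic factors.

\paragraph{Contributions} We give an anytime policy for which the product $C\ln(1/\delta)$ becomes the sum $C+\ln(1/\delta)$, without knowledge of $\delta$ (Theorem \ref{thm:main}). This is optimal up to an absolute constant (Theorem \ref{thm:lb}). A restart renews the randomness of the whole cache, whereas our policy renews that of one file at a time. With a different policy, we then determine the optimal interval regret, including its leading constant (Theorems \ref{thm:int} and \ref{thm:intlb}). The two logarithms turn out to have different prices: $\ln(1/\delta)$ is multiplied by $1+D$, while $\ln(T/n)$ is multiplied by $1+2CD$. Each upper bound implies expected regret $O(\sqrt{C(1+D)T})$ for all $T$, and so contains the rate of \cite{ms}.

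As in \cite{ms}, the adversary is \emph{oblivious}. The request sequence is arbitrary but fixed, and probabilities in the theorems refer to the randomness of the policy.

\section{System Model}
Let $1\le C<N$. In slot $t$ the policy chooses a cache $y_t\in\mathcal Y=\{y\in\{0,1\}^N:\|y\|_1\le C\}$. It then sees the requested file $f_t$, whose indicator vector is $x_t$. The vector $X_t=\sum_{\tau<t}x_\tau$ counts the earlier requests. For $S\in\mathbb R^N$, let $\Top(S)\in\mathcal Y$ mark the $C$ largest coordinates of $S$, with ties broken by index. Let $\Phi(S)=\max_{y\in\mathcal Y}\ip yS$.

\paragraph{Reward/Cost structure} A hit earns $1$, and moving from $y$ to $y'$ costs $\frac D2\|y-y'\|_1$, where $D\ge0$. Replacing one file thus costs $D$, and no move costs more than $CD$. The switching regret on an interval $I=[s,t]$ is the random variable
\[
R_I=\max_{y\in\mathcal Y}\sum_{\tau=s}^t\ip{y-y_\tau}{x_\tau}+\frac D2\sum_{\tau=s+1}^t\|y_\tau-y_{\tau-1}\|_1 .
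\]
We write $R_T=R_{[1,T]}$. Charging for the initial cache would add at most $CD$. Throughout,
\[
d=1+D,\qquad v=1+2CD,\qquad V=C(1+2D),\qquad\text{so that } v\le V\le 2Cd .
\]

\section{Performance Analysis}
\subsection{The \textsf{Bonus-FTPL} Caching Policy}
The case $N=2$, $C=1$ shows what must be repaired. Let the requests alternate $1,2,1,2,\dots$ If the perturbation of file $2$ exceeds that of file $1$ by an amount in $(0,1)$, then \textsf{FTPL} misses and fetches in every slot. With perturbations of size $\sqrt T$, this has probability $\Theta(T^{-1/2})$. Raising the score of either file by a large amount would end the oscillation.

Algorithm \ref{alg} does this after a random number of fetches. It runs on a block of $H$ slots, and its bonuses shrink as more of them are used:
\[
w_i=4\sqrt{\frac{dH}{C+i}},\qquad b_i=\lceil w_i/d\rceil\qquad(i\ge0).
\]

\begin{algorithm}[h]
\caption{\textsf{Bonus-FTPL} on slots $s,\dots,s+H-1$ (all draws are independent)}\label{alg}
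\begin{algorithmic}[1]
\STATE Draw $\gamma$ uniformly from $[0,w_0]^N$ and set $y_s\gets\Top(X_s+\gamma)$.
\STATE Set $i\gets1$ and draw a countdown uniformly from $\{1,\dots,b_1\}$.
\FOR{$t=s$ to $s+H-1$}
\STATE Observe $f_t$ and set $y_{t+1}\gets y_t$.
\IF{there have been fewer than $H/d$ admissions and $\Top(X_{t+1}+\gamma)\ne y_t$}
\STATE \emph{Admission:} set $y_{t+1}\gets\Top(X_{t+1}+\gamma)$ and decrease the countdown by one.
\IF{the countdown is zero}
\STATE \emph{Bonus:} add a uniform draw from $[0,w_i]$ to $\gamma_{f_t}$.
\STATE Set $i\gets i+1$ and draw a new countdown uniformly from $\{1,\dots,b_i\}$.
\ENDIF
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

A request raises only the score of $f_t$, so an admission replaces one file by $f_t$. A bonus goes to a cached file and leaves the cache unchanged. Once there have been at least $H/d$ admissions, we call the cache \emph{frozen}. With a heap, a request takes $O(1+\log C)$ operations after the initialization.

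\subsection{Analysis of \textsf{Bonus-FTPL} for a Known Horizon}
Let $F$ and $M$ be the numbers of admissions and bonuses in the block. Define
\[
\widetilde R=CD+DF+\max_{s\le t<s+H}\Big(\Phi(X_{t+1})-\Phi(X_s)-\sum_{\tau=s}^t\ip{y_\tau}{x_\tau}\Big).
\]
This bounds the increase of $R_t$ up to any slot of the block, including the move to $y_s$. In particular, $R_T\le\widetilde R$ when $s=1$ and $H=T$.

\begin{framed}
\begin{thm}\label{thm:fixed}
Let $H\ge Cd$. Then $\widetilde R\le4H$ always, and for every integer $k\ge C$,
\[
\Prb\big(\widetilde R>27\sqrt{dHk}\big)\le 2^C4^{-k}.
\]
\end{thm}
\end{framed}

The proof rests on the fact that bonuses are few.

\begin{framed}
\begin{lem}\label{lem:bonus}
For every integer $k\ge1$, we have $\Prb(M\ge k)\le2^C4^{-k}$.
\end{lem}
\end{framed}

\textbf{Discussion:} As observed in \cite{ms}, a fetch confines the perturbation of the requested file to a unit interval. The independence used there is lost once bonuses are given, because their timing depends on all the coordinates of $\gamma$. We therefore bound the joint density of $\gamma$ along a prescribed list of bonus times. The idea comes from the algorithmic local lemma \cite{mt,aik}.

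\begin{IEEEproof}[Proof of Lemma \ref{lem:bonus}]
Consider the deterministic set
\[
A_t=\{\gamma\in\mathbb R^N:\Top(X_{t+1}+\gamma)\ne\Top(X_t+\gamma)\}.
\]
If $\gamma\in A_t$, then $X_{t,f_t}+\gamma_{f_t}\in[\vartheta-1,\vartheta]$, where $\vartheta$ is the $C$th largest score among the other files. Hence every line in direction $x_t$ meets $A_t$ in a set of length at most $1$.

Fix slots $t_1<\dots<t_k$ in the block. Let $\mathcal E_i$ be the event that the first $i$ bonuses occur at $t_1,\dots,t_i$. Let $\gamma^i$ be the perturbation just after bonus $i$, and $\gamma^0$ the initial one. We show inductively that the measure $\Prb(\mathcal E_i,\gamma^i\in\cdot)$ has a bounded density $\rho_i$. Initially $\|\rho_0\|_\infty=w_0^{-N}$.

Condition on the history just before countdown $i$ is drawn, on the event $\mathcal E_{i-1}$. Until the next bonus or the freeze, admissions occur exactly at the slots $t$ with $\gamma^{i-1}\in A_t$. At most one value of the countdown therefore puts bonus $i$ at $t_i$, and no value does unless $\gamma^{i-1}\in A_{t_i}$. The bonus is an independent uniform shift along $x_{t_i}$. It follows that $\rho_i$ exists and, almost everywhere,
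\[
\rho_i(\gamma)\le\frac1{b_iw_i}\int_0^{w_i}\rho_{i-1}(\gamma-ux_{t_i})\,\mathbf 1\{\gamma-ux_{t_i}\in A_{t_i}\}\,du\le\frac{\|\rho_{i-1}\|_\infty}{b_iw_i}.
\]

Let $k_f$ be the number of indices $i\le k$ with $f_{t_i}=f$. These numbers are deterministic and sum to $k$. On $\mathcal E_k$, the vector $\gamma^k$ lies in the box $\prod_f[0,(1+k_f)w_0]$, whose volume is at most $2^kw_0^N$. Since $b_iw_i\ge16H/(C+i)$, we obtain
\[
\Prb(\mathcal E_k)\le\prod_{i=1}^k\frac2{b_iw_i}\le\prod_{i=1}^k\frac{C+i}{8H}.
\]
There are at most $H^k/k!$ lists of slots. Hence $\Prb(M\ge k)\le\binom{C+k}k8^{-k}\le2^C4^{-k}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:fixed}]
We have $CD\le H$ and $dF\le H+d\le2H$. Also, $\Phi(X_t)$ rises by at most $1$ per slot. Thus $\widetilde R\le4H$, which settles the case $dk>H$ as well.

Assume $dk\le H$, and follow the potential $\Phi(X_t+\gamma)$ until the freeze. In a slot without an admission, it rises by exactly $\ip{y_t}{x_t}$. In a slot with an admission, it rises by at most $1$ plus the bonus, if any. It starts at most $Cw_0$ above $\Phi(X_s)$ and is never below $\Phi(X_t)$. If the cache freezes, the remaining slots contribute at most $H\le dF$. Therefore
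\[
\widetilde R\le CD+Cw_0+\sum_{i=1}^Mw_i+2dF .
\]
Suppose that $M<k$. Then $F\le\sum_{i=1}^kb_i$, so $dF\le\sum_{i=1}^kw_i+dk$. Since $k\ge C$,
\[
Cw_0+\sum_{i=1}^kw_i\le4\sqrt{dH}\,\big(2\sqrt{C+k}-\sqrt C\big)\le8\sqrt{dHk}.
\]
Consequently $\widetilde R\le24\sqrt{dHk}+3dk\le27\sqrt{dHk}$. Lemma \ref{lem:bonus} completes the proof.
\end{IEEEproof}

\section{Analysis of the Anytime \textsf{Bonus-FTPL} Caching Policy}
Put $H_j=2^j\lceil Cd\rceil$ for $j\ge0$. The anytime policy keeps an arbitrary cache for the first $H_0$ slots. It then runs Algorithm \ref{alg} on each block $(H_j,2H_j]$, retaining the request counts. It is tuned using only $C$ and $D$. We have not optimized the numerical constants.

\begin{framed}
\begin{thm}\label{thm:main}
For every request sequence, every $T\ge1$ and every $\delta\in(0,1)$, the anytime policy satisfies
\[
R_T\le\min\Big\{8T,\ 200\sqrt{(1+D)\,T\,\big(C+\ln(1/\delta)\big)}\Big\}
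\]
with probability at least $1-\delta$. If $\log_2\log_2(2T)$ is added to $\ln(1/\delta)$, then with probability at least $1-\delta$ the bound holds for all $T$ simultaneously.
\end{thm}
\end{framed}

\begin{IEEEproof}
Let $\ell=\ln(1/\delta)$. The initial slots contribute at most $\min(T,H_0)\le\sqrt{2CdT}$, so we may assume $H_J<T\le2H_J$ for some $J\ge0$. Theorem \ref{thm:fixed} gives $R_T\le H_0+4\sum_{j\le J}H_j\le8T$.

Apply that theorem to block $J-i$ with $k=C+\lceil\ell\rceil+i\le(2+i)(C+\ell)$. The failure probabilities sum to at most $\frac43\,2^{-C}4^{-\ell}\le\delta$. Outside these failures,
\[
R_T\le\sqrt{dT(C+\ell)}\,\Big(\sqrt2+27\sum_{i\ge0}2^{-i/2}\sqrt{2+i}\Big).
\]
By Jensen's inequality, the series is at most $(2+\sqrt2)(3+\sqrt2)^{1/2}<7.2$. This proves the first claim.

For the second, use $k=C+\lceil\ell+\log_2(j+1)\rceil$ in block $j$. The failure probabilities of all blocks sum to at most $2^{-C}4^{-\ell}\pi^2/6\le\delta$. For $j\le J$ we have $k\le2(C+\ell+\log_2\log_2(2T))$, and $\sum_{j\le J}\sqrt{H_j}\le(2+\sqrt2)\sqrt T$. Summing over the blocks proves the claim.
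\end{IEEEproof}

Integrating the tail gives $\E R_T=O(\sqrt{CdT})$, with no dependence on $N$. The simultaneous bound gives
\[
\limsup_{T\to\infty}\frac{R_T}{\sqrt{(1+D)T\log_2\log_2T}}\le200\quad\text{almost surely},
\]
whatever the cache size. The next theorem shows that the first bound of Theorem \ref{thm:main} is optimal, even for policies that know $T$ and $\delta$.

\begin{framed}
\begin{thm}\label{thm:lb}
Let $N\ge2C$, $T\ge1$ and $0<\delta\le1/256$. For every policy, there is a request sequence on which, with probability at least $\delta$,
\[
R_T\ge\tfrac1{40}\min\Big\{T,\sqrt{(1+D)\,T\,\big(C+\ln(1/\delta)\big)}\Big\}.
\]
Moreover, for every interval $I$ of length $n$, some request sequence gives $\E R_I\ge\frac1{14}\min\{n,\sqrt{Cdn}\}$.
\end{thm}
\end{framed}

\paragraph{Proof outline} We use the standard uniform requests on $2C$ files \cite{paschos,bbs} and repeat each request about $D/2$ times, as in the batching arguments of \cite{at}. Fetching a file in the middle of its run is then unprofitable. Appendix \ref{app:lb} has the details.

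\section{Analysis of the Switching Regret on Every Interval}
We now turn to expected regret on intervals. Following \cite{kp,dm,zjyy}, we run base policies at many time scales and combine them one after another. The sharp constant comes from the update rule and from the spacing of the scales. Put $\lambda_j=j^{2/3}$ and $h_{0,t}=\max(t,v)$. For $j\ge1$, let
\begin{gather*}
h_{j,t}=te^{-\lambda_j},\qquad \epsilon_j=j^{-2}e^{-\lambda_j/2},\qquad \mu_{j,t}=\sqrt{v\lambda_j/h_{j,t}},\\
\theta_{j,t}=\mu_{j,t}/v,\qquad m_{j,t}=\mu_{j,t}/2+5\mu_{j,t}^2 .
\end{gather*}
Level $0$ is always \emph{active}, and level $j\ge1$ is active when $\mu_{j,t}\le1/10$. The active levels are $0,\dots,J_t$, where $J_t$ is nondecreasing and at most $(\ln t)^{3/2}$.

\paragraph{Base policies} Each active level runs stochastic gradient descent with the exchange step of \cite{bbk}. It stores a list of $W_{j,t}$ full caches, initially arbitrary. Here $W_{j,t}$ is the least member of $\{1,2,4,\dots\}$ that is at least $\sqrt{Vh_{j,t}}/C$. The base policy follows a uniformly chosen entry of the list. When the length doubles, every entry is duplicated, and the base policy follows a random one of its two copies.

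Let $p_{j,t}$ be the average of the listed caches. If every entry contains $f=f_t$, nothing changes. Otherwise, draw a \emph{donor} $i$ uniformly from the support of $p_{j,t}$. If $i\ne f$, update the list by the following rule, always taking the first available choice.
\begin{itemize}
\item If some entry contains $i$ but not $f$, replace $i$ by $f$ in it.
\item Otherwise, some entry $S$ contains both files and some entry $S'$ contains neither. Take $i'\in S'\setminus S$. Replace $i$ by $i'$ in $S$, and $i'$ by $f$ in $S'$.
\end{itemize}
This moves mass $1/W_{j,t}$ from $i$ to $f$, and replaces one file in each of at most two entries. We credit the base policy with $\hat r_{j,t}=\ip{p_{j,t}}{x_t}-2D/W_{j,t}$.

\paragraph{The \textsf{Cascade} policy} Each level $j\ge1$ has a weight $\alpha_{j,t}$, equal to $0$ on activation, and an independent uniform threshold $U_j\in[0,1]$. The policy follows the base policy of the highest active level with $U_j<\alpha_{j,t}$, or of level $0$ if there is none. After the request, it sets $r_{0,t}=\hat r_{0,t}$ and computes, for $j=1,\dots,J_t$,
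\begin{align*}
g_{j,t}&=\hat r_{j,t}-r_{j-1,t},\\
\alpha_{j,t+1}&=\operatorname{clip}_{[0,1]}\big((\alpha_{j,t}+\epsilon_j)e^{\theta_{j,t}(g_{j,t}-m_{j,t})}-\epsilon_j\big),\\
r_{j,t}&=r_{j-1,t}+\alpha_{j,t}g_{j,t}-CD\,|\alpha_{j,t+1}-\alpha_{j,t}| .
\end{align*}
The weight update is mirror descent with the shifted entropy of \cite{bcns} and a drift $m_{j,t}$. The drift treats switching cost as added variance, a view found in \cite{zcp}. The next two propositions are proved in Appendix \ref{app:props}.

\begin{framed}
\begin{proposition}\label{prop:base}
If level $j$ is active throughout $I=[s,t]$, then for every $y\in\mathcal Y$,
\[
\E\sum_{\tau\in I}\big(\ip y{x_\tau}-\hat r_{j,\tau}\big)\le CW_{j,t}+\sum_{\tau\in I}\sqrt{V/h_{j,\tau}} .
\]
\end{proposition}
\begin{proposition}\label{prop:mix}
We have $r_{J_t,t}\ge-1$ and $\E\big[\ip{y_t}{x_t}-\frac D2\|y_{t+1}-y_t\|_1\big]\ge\E r_{J_t,t}$. If level $j\ge1$ is active throughout $I=[s,t]$, then
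\begin{align}
\sum_{\tau\in I}(r_{j-1,\tau}-r_{j,\tau})&\le\frac1{\theta_{j,t}}+\sum_{\tau\in I}\epsilon_j\mu_{j,\tau},\label{eq:coarse}\\
\sum_{\tau\in I}(\hat r_{j,\tau}-r_{j,\tau})&\le\frac{\ln(1+1/\epsilon_j)}{\theta_{j,t}}+\sum_{\tau\in I}(m_{j,\tau}+\epsilon_j\mu_{j,\tau}).\label{eq:fine}
\end{align}
\end{proposition}
\end{framed}

Together they give the following bound.

\begin{framed}
\begin{thm}\label{thm:int}
Let $I$ be any interval of $n$ slots ending at slot $t$, and let $L=\ln(t/n)$. The \textsf{Cascade} policy satisfies
\[
\E R_I\le\min\big\{2n,\ \sqrt{vnL}+16\sqrt{Vn}+320\,vL\big\}.
\]
In particular, $\E R_T\le16\sqrt{C(1+2D)T}$ for all $T$.
\end{thm}
\end{framed}

\begin{IEEEproof}
The first assertion of Proposition \ref{prop:mix} gives $\E R_I\le2n$. We may therefore assume $n\ge V$ and $n>160vL$.

Choose $j\ge0$ with $\lambda_j\le L<\lambda_{j+1}$, and put $h=h_{j,t}=ne^{L-\lambda_j}$. Since $h\ge V$, we have $CW_{j,t}\le2\sqrt{Vh}$. We apply Proposition \ref{prop:base} to level $j$, together with \eqref{eq:fine} if $j\ge1$. We apply \eqref{eq:coarse} to each higher level on the part of $I$ where it is active. The terms $1/\theta_{i,t}$ from \eqref{eq:coarse}, and all terms $\epsilon_i\mu_{i,\tau}$, are bounded by
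\begin{align}
\sum_{i>j}\frac1{\theta_{i,t}}&\le\sqrt{vt}\int_j^\infty u^{-1/3}e^{-u^{2/3}/2}\,du=3\sqrt{vh},\label{eq:o1}\\
\sum_{\tau\in I}\sum_{i\ge1}\epsilon_i\mu_{i,\tau}&=\sum_{i\ge1}i^{-5/3}\sum_{\tau\in I}\sqrt{v/\tau}\le5e^{-L/2}\sqrt{vn}.\label{eq:o2}
\end{align}
Here we used $\sum_{\tau\in I}\tau^{-1/2}\le2n/\sqrt t$.

If $j=0$, then $h=t<en$. The total is at most $2\sqrt{Vh}+2\sqrt{Vn}+3\sqrt{vh}+5\sqrt{vn}\le16\sqrt{Vn}$.

Now let $j\ge1$ and $\lambda=\lambda_j$, so that $L\ge\lambda\ge1$. Concavity gives $L-\lambda\le2/(3\sqrt\lambda)$, and hence
\[
\sqrt{h/n}\le e^{1/(3\sqrt\lambda)}\le1+0.4/\sqrt\lambda\le1.4 .
\]
For $\tau\in I$ we have $h_{j,\tau}\ge n(1-e^{-L})\ge n/1.6$. Thus $\mu_{j,\tau}^2\le1.6vL/n<1/100$, and level $j$ is indeed active throughout $I$. Also $(1-e^{-L})^{-1/2}\le1+e^{-L}$, so $\mu_{j,\tau}\le(1+e^{-L})\sqrt{vL/n}$. Finally,
\[
\ln(1+1/\epsilon_j)\le\lambda/2+6\ln\sqrt\lambda+\epsilon_j\le\lambda/2+3\sqrt\lambda .
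\]
These estimates yield
\begin{align*}
CW_{j,t}+\sum_{\tau\in I}\sqrt{V/h_{j,\tau}}&\le4.1\sqrt{Vn},\\
\ln(1+1/\epsilon_j)/\theta_{j,t}\le\sqrt{vh}\,\big(\tfrac12\sqrt\lambda+3\big)&\le\tfrac12\sqrt{vnL}+4.4\sqrt{vn},\\
\sum_{\tau\in I}m_{j,\tau}&\le\tfrac12\sqrt{vnL}+0.2\sqrt{vn}+8vL .
\end{align*}
The sums \eqref{eq:o1} and \eqref{eq:o2} add at most $4.2\sqrt{vn}$ and $3.1\sqrt{vn}$. Adding the five bounds proves the theorem.
\end{IEEEproof}

\begin{framed}
\begin{thm}\label{thm:intlb}
Let $N\ge2C$, $K\ge1$ and $1\le n\le T$. Suppose that a policy has $\E R_T\le K\sqrt{VT}$ on every request sequence. For each $0\le\ell\le\ln(T/n)$, there are a request sequence and an interval $I\subseteq[1,T]$ of length $n$ with
\[
\E R_I\ge\sqrt{vn\ell}-(K+11)\sqrt{Vn}-v\ell .
\]
\end{thm}
\end{framed}

\paragraph{Proof outline} Requests move between two sets of $C$ files according to a Markov chain, whose persistence just offsets the cost $CD$ of following it. A small bias toward one set forces the policy to stay near that set in most windows. In one such window we condition on a large deviation toward the other set. Selecting a neglected window and changing measure is also the approach of \cite{clw,agg}, in settings without switching costs. See Appendix \ref{app:intlb}.

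\textbf{Discussion:} Fix $K\ge16$ and let $L=\ln(T/n)$. Among the policies of Theorem \ref{thm:intlb}, the best worst-case regret on intervals of length $n$ is
\[
(1+o(1))\sqrt{(1+2CD)\,n\ln(T/n)}\qquad\text{whenever } V/v\ll L\ll n/v .
\]
For all values of $C,D,n,T$, it is $\Theta(\min\{n,\sqrt{n(V+vL)}\})$. For the latter lower bound, take $\ell=\min\{L,n/(4v)\}$ and combine with the last part of Theorem \ref{thm:lb}.

\section{Conclusion and Future Research}
For $N\ge2C$, we determined the optimal high-probability switching regret of caching up to an absolute constant. We also determined the optimal expected interval regret with its leading constant. The two guarantees are attained by different policies, and we do not know whether one policy can attain both. The range $C<N<2C$, where our upper bounds hold but need not be tight, also remains to be settled.

\section{Appendix}
Both lower bounds use random requests that are independent of the policy's randomness. Averaging then gives a fixed request sequence.

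\subsection{Proof of Theorem \ref{thm:lb}}\label{app:lb}
Let $b=\min\{T,\lfloor D/2\rfloor+1\}$, so that $b=T$ or $b\ge d/3$. Divide the horizon into $m=\lfloor T/b\rfloor\ge T/(2b)$ runs of length $b$ and at most one shorter run. Run $k$, of length $n_k$, repeats an independent uniform file from $\{1,\dots,2C\}$.

At the start of run $k$, extend the cached files among these $2C$ to a set of exactly $C$ of them, by a fixed rule. Put $\chi_k=-1$ if the requested file is in this set, and $\chi_k=1$ otherwise. The $\chi_k$ are independent fair signs. If $\chi_k=1$, the first request misses, and any later hit in the run requires a move costing at least $D/2\ge b-1$. The net reward of the run is thus at most $n_k(1-\chi_k)/2$.

Pair the $2C$ files, and let $Y_c$ be the difference between the request counts in pair $c$. Comparing with the cache that holds the more popular file of each pair gives
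\[
R_T\ge Q:=\frac12\sum_kn_k\chi_k+\frac12\sum_{c=1}^C|Y_c| .
\]

\emph{The term in $C$.} Each $Y_c$ is a sum of independent symmetric variables. Its variance is $\sigma^2=\sum_kn_k^2/C\in[Tb/(2C),Tb/C]$, and $\E Y_c^4\le b^2\sigma^2+3\sigma^4$. H\"older's inequality gives
\[
\E|Y_c|\ge\sigma^3/(\E Y_c^4)^{1/2}\ge\tfrac12\min\{\sigma^2/b,\sigma\}.
\]
With $q=\min\{T,\sqrt{CTb}\}$, we get $\E Q\ge q/8$. This holds equally on any interval, with its length in place of $T$, and proves the last assertion of the theorem. Next, $|Q|\le T$ and $(\E Q^2)^{1/2}\le\frac12\sqrt{Tb}+\frac12C\sigma\le\sqrt{CTb}$. Hence $\E Q^2\le q^2$, and the Paley--Zygmund inequality, applied to $\max(Q,0)$, gives $\Prb(Q\ge q/16)\ge1/256\ge\delta$.

\emph{The term in $\delta$.} Let $\ell=\ln(1/\delta)$ and $g=\min\{m,\lfloor\ell/4\rfloor\}\ge1$. Split the full runs into $g$ groups, each of size at least $m/(2g)$. By Paley--Zygmund and symmetry, a sum of $a$ fair signs is at least $\sqrt{a/2}$ with probability at least $1/24$. Require this in each group, and require $\chi_k=1$ in the shorter run. The resulting event has probability at least $48^{-g}\ge\delta$, and on it
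\[
Q\ge\tfrac b4\sqrt{mg}\ge\tfrac1{16}\min\{T,\sqrt{Tb\ell}\}.
\]
Taking the better of the two bounds proves the theorem, since $\max(C,\ell)\ge(C+\ell)/2$ and $16\sqrt6<40$.

\subsection{Proofs of Propositions \ref{prop:base} and \ref{prop:mix}}\label{app:props}
\emph{Base policies.} Fix a slot and drop the indices. Let $p'$ be the next average and $P$ the support of $p$. If $p_f<1$, the donor $i$ satisfies $\E(p_i-y_i)=(C-\sum_{k\in P}y_k)/|P|\ge0$, conditionally on the past. Expanding $\|p'-y\|_2^2$ therefore gives
\[
y_f-p_f\le\frac W2\big(\|p-y\|_2^2-\E\|p'-y\|_2^2\big)+\frac1W .
\]
This also holds if $p_f=1$. Now $0\le\|p-y\|_2^2\le2C$ and $W$ is nondecreasing. By summation by parts, the expected squared-distance terms total at most $CW_{j,t}$. Since $(1+2D)/W\le\sqrt{V/h}$, Proposition \ref{prop:base} follows. We also note that
\begin{equation}\label{eq:range}
1\ge\hat r_{j,t}\ge-2D/W_{j,t}\ge-\sqrt{v/h_{j,t}} .
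\end{equation}

\emph{Range of the rewards.} Fix $t$ and put $\mu_0=\sqrt{v/h_{0,t}}\le1$. The numbers $\mu_j$ increase with $j$, and $\sum_j\epsilon_j\le e^{-1/2}\pi^2/6<1$. We show by induction over the active levels that
\begin{equation}\label{eq:ind}
-\Big(2+\sum_{i=1}^j\epsilon_i\Big)\mu_j\le r_j\le1 .
\end{equation}
For $j=0$, this follows from \eqref{eq:range}. Let $j\ge1$, drop this index, and write $\alpha'$ for the updated weight and $z=g-m$. As $\mu\le1/10$, we have $m\le\mu$. The induction hypothesis and \eqref{eq:range} give $|z|\le1+3\mu$. Since $v\theta=\mu$ and $\theta\le\mu$,
\begin{equation}\label{eq:key}
\frac{e^{\theta z}-1-\theta z}\theta+CD\,|e^{\theta z}-1|\le\theta e^{\theta|z|}\Big(\frac{z^2}2+CD|z|\Big)\le\frac\mu2(1+3\mu)^2e^{\mu(1+3\mu)}\le m .
\end{equation}
For the last step, the convex function $(1+3\mu)^2e^{\mu(1+3\mu)}$ is at most $1+10\mu$ at both ends of $[0,1/10]$. In particular, $CD|\alpha'-\alpha|\le(\alpha+\epsilon)\mu$. With $a=2+\sum_{i<j}\epsilon_i$, we get
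\[
r_j\ge-(1-\alpha)a\mu-\alpha\mu-(\alpha+\epsilon)\mu\ge-(a+\epsilon)\mu .
\]
The bound $r_j\le1$ is immediate. This proves \eqref{eq:ind}. Hence $r_{J_t,t}\ge-3/10$ if $J_t\ge1$, while $r_{0,t}\ge-1$ by \eqref{eq:range}.

\emph{Regret of one level.} For $u\in\{0,1\}$, define
\[
B_u(\alpha)=(u+\epsilon)\ln\frac{u+\epsilon}{\alpha+\epsilon}-u+\alpha .
\]
This function is convex with minimum $0$ at $u$, so clipping its argument to $[0,1]$ does not increase it. Thus
\[
B_u(\alpha)-B_u(\alpha')\ge\theta(u-\alpha)z-(\alpha+\epsilon)(e^{\theta z}-1-\theta z).
\]
Combining this with \eqref{eq:key} and $g=z+m$ yields
\[
(u-\alpha)g+CD|\alpha'-\alpha|\le\frac{B_u(\alpha)-B_u(\alpha')}\theta+(u+\epsilon)m .
\]
The left side is $r_{j-1}-r_j$ for $u=0$ and $\hat r_j-r_j$ for $u=1$. On $[0,1]$ we have $B_0\le1$ and $B_1\le(1+\epsilon)\ln(1+1/\epsilon)-1\le\ln(1+1/\epsilon)$. Since $1/\theta$ is nondecreasing in time, summation by parts gives \eqref{eq:coarse} and \eqref{eq:fine}.

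\emph{The actual reward.} Condition on all donors. The lists and weights are then deterministic, and each followed entry is still uniform. So the expected hit of base policy $j$ in slot $t$, less the cost of its next move, is at least $\hat r_{j,t}$.

The policy formed from levels $0,\dots,j$ follows base policy $j$ with probability $\alpha_{j,t}$. Otherwise it follows the policy formed from the lower levels, and this choice is independent of both. The choice changes after slot $t$ with probability $|\alpha_{j,t+1}-\alpha_{j,t}|$, at an additional cost of at most $CD$. By induction, its expected net reward is at least $r_{j,t}$. A level activated at $t+1$ has weight $0$ and causes no move. This completes the proof of Proposition \ref{prop:mix}.

\subsection{Proof of Theorem \ref{thm:intlb}}\label{app:intlb}
Put
\[
\beta=K\sqrt{V/v},\qquad \xi=\sqrt{v/n},\qquad z=\sqrt\ell-\beta,\qquad a=z-4-z^2\xi .
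\]
If $z>0$, then $z^2\le\ell-\beta^2\le\ell-2\ln\beta$, and the claimed bound is at most $(a-7)\sqrt{vn}$. If $z\le0$ or $a\le0$, the claimed bound is negative and follows from Theorem \ref{thm:lb}. Assume therefore that $a>0$. Then $z>4$ and $\xi<1/4$.

\emph{The requests.} Let $Z_0,Z_1,\dots$ be the stationary chain on $\{-1,1\}$ that changes sign with probability $1/(v+1)$. Define
\[
\Delta_\tau=Z_\tau+CD(Z_\tau-Z_{\tau-1}).
\]
This equals $vZ_\tau$ after a change of sign and $Z_\tau$ otherwise. Given the past, it has mean $0$ and variance $v$.

Fix disjoint sets $S_0,S_1$ of $C$ files each, and put $G_\tau=(1-\xi)Z_\tau-\xi$. Given the chain, requests are independent. Request $\tau$ is uniform on $S_1$ with probability $(1+G_\tau)/2$, and uniform on $S_0$ otherwise. Describe the cache by
\[
\alpha_\tau=\frac12+\frac1{2C}\Big(\sum_{f\in S_1}y_{\tau,f}-\sum_{f\in S_0}y_{\tau,f}\Big)\in[0,1].
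\]
Given the chain and $y_\tau$, the hit probability is at most $\frac12+G_\tau(\alpha_\tau-\frac12)$, with equality for the caches $S_0$ and $S_1$. A move costs at least $CD|\alpha_{\tau+1}-\alpha_\tau|$.

For $I=[s,t]$, let $M_I=\sum_{\tau\in I}\alpha_\tau\Delta_\tau$. This is a sum of martingale differences, so $\E M_I=0$ and $\E M_I^2\le v\sum_{\tau\in I}\E\alpha_\tau$. Summation by parts gives
\[
\sum_{\tau\in I}\alpha_\tau Z_\tau\le M_I+2CD+CD\sum_{\tau=s}^{t-1}|\alpha_{\tau+1}-\alpha_\tau| .
\]
Comparing with the cache $S_u$, for $u\in\{0,1\}$, we obtain
\begin{equation}\label{eq:cond}
\E[R_I\mid Z]\ge\E\Big[u\sum_{\tau\in I}G_\tau+\xi\sum_{\tau\in I}\alpha_\tau-(1-\xi)M_I\ \Big|\ Z\Big]-v .
\end{equation}

\emph{The window.} Take $u=0$ and $I=[1,T]$ in \eqref{eq:cond}. The hypothesis on the policy gives $\xi\sum_{\tau\le T}\E\alpha_\tau\le\beta\sqrt{vT}+v\le2\beta\sqrt{vT}$. There are at least $T/(2n)$ disjoint windows of length $n$. One of them, from now on called $I$, satisfies
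\begin{equation}\label{eq:window}
\E M_I^2\le4vn\beta\sqrt{n/T}\le4vn\,e^{-z^2/2}.
\end{equation}

\emph{The deviation.} Let $\kappa=a\xi\le z\xi-z^2\xi^2\le1/4$ and $\theta=\kappa/v$. Then $\theta\sqrt{vn}=a$ and $|\theta\Delta_\tau|\le\kappa$. Tilt the law of the chain by the density $\Gamma=\prod_{\tau\in I}(1+\theta\Delta_\tau)$. Under the tilted law, each $\Delta_\tau$ with $\tau\in I$ has conditional mean $\kappa$. Its conditional second moment lies in $[(1-\kappa)v,2v]$, and its conditional fourth moment is at most $2v^3$.

Let $\mathcal E$ be the event that
\[
\Big|\sum_{\tau\in I}\Delta_\tau-a\sqrt{vn}\Big|\le3\sqrt{vn}\qquad\text{and}\qquad\sum_{\tau\in I}\Delta_\tau^2\ge(1-\kappa)vn-3v\sqrt{vn}.
\]
Apply Chebyshev's inequality to the two compensated sums. Each condition fails with tilted probability at most $2/9$, so $\mathcal E$ has tilted probability at least $1/2$. For $|w|\le\kappa$ we have $\ln(1+w)\le w-(1-\kappa)w^2/2$. Hence, on $\mathcal E$,
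\[
\ln\Gamma\le a(a+3)-\tfrac12(1-\kappa)^2a^2+\tfrac32\kappa a\le\big(\tfrac12+\kappa\big)a^2+4a\le\tfrac12(a+a\kappa+4)^2-8\le\tfrac12z^2-8 .
\]
The last step uses $a\kappa=a^2\xi\le z^2\xi$. Under the original law, therefore, $\Prb(\mathcal E)\ge\frac12e^{8-z^2/2}\ge4e^{-z^2/2}$.

By \eqref{eq:window} and the Cauchy--Schwarz inequality, $\E[\,|M_I|\mid\mathcal E]\le\sqrt{vn}$. On $\mathcal E$ we also have
\[
\sum_{\tau\in I}G_\tau\ge\sum_{\tau\in I}\Delta_\tau-2CD-2\xi n\ge(a-5)\sqrt{vn}-v .
\]
Now \eqref{eq:cond} with $u=1$ gives $\E[R_I\mid\mathcal E]\ge(a-6)\sqrt{vn}-2v\ge(a-7)\sqrt{vn}$. The event $\mathcal E$ depends only on the chain, so the conditioned requests are still independent of the policy's randomness. This proves the theorem.

\end{document}
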